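# Runge–Kutta Schemes as Optimal Algorithms for Stable ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Optimization algorithms are often designed as ordinary differential equations (ODEs) and discretized afterwards. We determine how much of a continuous-time convergence rate can survive this step. Consider vector fields with $\nu$ bounded derivatives and Lipschitz constant $L$ whose solutions satisfy $\|X(t)-X^\star\|\le Me^{-\lambda t}\|X(0)-X^\star\|$, and let $\kappa=L/\lambda$. We prove that, for large $\kappa$ and $M$, locating $X^\star$ takes $M^{(1+o(1))\kappa/(2\nu)}$ evaluations deterministically and $M^{(1+o(1))\kappa/(2\nu+1)}$ with randomization. The lower bounds apply to all algorithms, whether or not they follow a trajectory. The deterministic exponent is attained by every explicit Runge–Kutta scheme of order $\nu$. We then show that, for gradient-based systems, a rate $t^{-\delta}$ guarantees only $(\log N)^{-\delta}$ after $N$ queries, and that an exponential gap occurs even for strongly convex quadratics.

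## I. Introduction

Many optimization algorithms are designed in two stages. One first finds an ODE whose solutions converge quickly, e.g. [2], [3], and then discretizes it. The second stage usually needs a Lyapunov function tailored to the ODE, as in [4].

Romero, Benosman and Pappas [1] asked for a general theory: given only that a smooth ODE converges at a certain rate, what is the best rate that can be guaranteed after discretization? They added the global error of a solver of order $\nu$ to the continuous-time error. Using error estimates for stable systems [5], they obtained rates that nearly match when $\nu$ is large. However, the constants in those estimates depend on the system, so it remained open what smoothness and a convergence rate imply by themselves.

Known lower bounds do not settle this. Euler's method may need exponentially small steps to track a gradient flow [6], and the complexity of tracking a trajectory on a fixed interval is well understood [7]–[10]. But an algorithm that only wants the limit need not track anything. Kale et al. [11] give a cost on which the gradient flow is fast and gradient descent is slow, but this concerns one algorithm and has no uniform smoothness bound. The exponential lower bounds for Brouwer fixed points [12] use exponentially long hidden paths, along which the flow is itself slow.

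Our main contribution is the exact exponent of this problem for globally exponentially stable systems. With overshoot $M$ and ratio $\kappa$ of Lipschitz constant to decay rate, we prove the following.

1. Any explicit Runge–Kutta scheme of order $\nu$, with a constant step size, reaches accuracy $\varepsilon$ in $M^{(1+o(1))\kappa/(2\nu)}\log(1/\varepsilon)$ steps. The exponent is half of the one given by the usual global error bound.
2. No deterministic algorithm has a smaller exponent. This includes implicit, adaptive and multiderivative schemes.
3. Randomization replaces $2\nu$ by $2\nu+1$, and this is also optimal.

As a case study, we consider gradient-based systems with $f(x(t))-f^\star\le t^{-\delta}$. Their worst-case complexity is exponential in $\varepsilon^{-1/\delta}$, and we again identify the exponent. The off-the-shelf solvers proposed in [1] are therefore optimal, but the polynomial bound of [1, Thm. 1] cannot hold with uniform constants.

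The upper bound uses shadowing, which was applied to optimization under hyperbolicity in [13]. The lower bound borrows bump functions from numerical integration [14], hidden directions from oracle complexity [15], and clocked phases from analog computation [16]. The new step is to combine them in an autonomous system that converges quickly from every initial state, at almost no cost in the Lipschitz constant.

*Structure of the paper.* Section II states the problem and Section III solves it. Section IV treats gradient-based systems, and Section V lists what remains open. Two proofs are deferred to the Appendix.

## II. Problem Formulation

Consider a system
$$\dot X(t)=F(X(t)),\qquad X(t)\in\mathbb R^d. \tag{1}$$
Vectors carry the Euclidean norm, and derivatives carry the induced operator norms. Fix an integer $\nu\ge1$.

**Assumption 1** (Regularity). The field $F$ is of class $C^\nu$, with $\|DF\|\le L$ and $\|D^jF\|\le BL$ for $2\le j\le\nu$, where $B\ge1$.

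**Assumption 2** (Global exponential stability). There is a point $X^\star$ with $\|X^\star\|\le1$ such that every solution satisfies
$$\|X(t)-X^\star\|\le Me^{-\lambda t}\|X(0)-X^\star\|,\qquad t\ge0.$$

Rescaling time changes $L$ and $\lambda$ but preserves
$$\kappa:=L/\lambda,\qquad \Theta:=\kappa\log M.$$
We take $L=1$ unless stated otherwise.

**Example 1** (Gradient flow). If $f$ is $L$-smooth and $\lambda$-strongly convex, then $\dot x=-\nabla f(x)$ has $M=1$, and $\kappa$ is the condition number. Momentum and primal-dual flows typically have $M>1$.

**Definition 1.** An *algorithm* knows $d$ and the constants above, queries an oracle at adaptively chosen points, and returns a point. In our upper bounds, the oracle returns $F(X)$. In our lower bounds, it returns the germ of $F$ at $X$, and hence all derivatives.

**Problem 1.** Determine the least number $N_{\rm det}(\varepsilon)$ of queries with which a deterministic algorithm finds a point within $\varepsilon$ of $X^\star$, for every $d$ and every $F$ satisfying Assumptions 1 and 2. Determine the corresponding number $N_{\rm ran}(\varepsilon)$ for randomized algorithms that succeed with probability at least $2/3$.

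## III. The Cost of Reaching a Stable Equilibrium

### A. Preliminaries: Local Error, Defect, Shadowing

Let $\varphi_t$ be the flow of (1). Let $\Phi_h$ be one step of a fixed explicit Runge–Kutta scheme of order $\nu$.

We also use a randomized step based on control variates, in the spirit of [8], [9]. Given $X$, put $g(t)=F(\Phi_t(X))$. Let $P$ be the polynomial of degree less than $\nu$ that interpolates $g$ at $h/\nu,2h/\nu,\dots,h$. With $U$ uniform on $[0,h]$, set
$$\widetilde\Phi_h(X)=X+\int_0^hP(t)\,dt+h\big(g(U)-P(U)\big).$$
Both schemes use $\mathcal O(1)$ queries per step. Both commute with affine changes of $X$ and with rescalings of time.

**Lemma 1** (Local error). *Suppose that $\|F(X)\|\le1$, that $\|D^jF\|\le1$ everywhere for $1\le j\le\nu$, and that $h\le1$. Then $\Phi_h(X)$ and $\widetilde\Phi_h(X)$ lie within $Ch^{\nu+1}$ of $\varphi_h(X)$, and $\mathbb E\widetilde\Phi_h(X)$ lies within $Ch^{\nu+2}$ of it. The constant $C$ depends only on the scheme.*

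*Proof.* The claim for $\Phi_h$ is the standard local error bound [17, Thm. II.3.1]. Its constant is bounded, through the chain rule, by the operator norms above.

Consequently $g$ is within $Ch^{\nu+1}$ of $t\mapsto F(\varphi_t(X))$ on $[0,h]$. The latter function has $\nu$ bounded derivatives, so $\|g-P\|\le Ch^\nu$ on $[0,h]$. Since $\mathbb E\widetilde\Phi_h(X)=X+\int_0^hg$, the remaining claims follow. ∎

**Definition 2.** The *defect* of a piecewise continuous curve $Z$ on $[0,T]$ is
$$\sup_{t\le T}\Big\|Z(t)-Z(0)-\int_0^tF(Z(t'))\,dt'\Big\|.$$

Given iterates $X_k$ with step $h$, define $Z(t)=\varphi_{t-kh}(X_k)$ for $kh\le t<(k+1)h$. The defect of this curve is the largest norm of a partial sum of the local errors $e_k=X_{k+1}-\varphi_h(X_k)$.

Stability holds for all initial states, so we may compare $Z$ with any solution. We choose the one through its midpoint.

**Lemma 2** (Midpoint shadowing). *Let $F$ be $1$-Lipschitz.*

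*(a) If $Z$ has defect at most $\rho$ on $[0,T]$, then some solution of (1) stays within $2\rho e^{T/2}$ of $Z$ on $[0,T]$.*

*(b) Under Assumption 2, put $T=\kappa\log(8M)$. Suppose that $\|Z(0)-X^\star\|\le r$ and that $Z$ has defect at most $re^{-T/2}/8$ on $[0,t]$, where $t\le T$. Then $\|Z(t)-X^\star\|\le3Mr/2$. If $t=T$, then $\|Z(T)-X^\star\|\le r/2$.*

*Proof.* Let $X$ be the solution with $X(T/2)=Z(T/2)$. Then
$$\|X(t)-Z(t)\|\le2\rho+\Big|\int_{T/2}^t\|X-Z\|\Big|.$$
Grönwall's inequality, applied forward and backward, gives (a). Applying (a) on $[0,t]$ gives
$$\|Z(t)-X^\star\|\le\tfrac14r+\tfrac54Me^{-t/\kappa}r,$$
which proves (b). ∎

### B. Main results

**Theorem 1.** *For every $\nu\ge1$ and $\gamma\in(0,1)$ there is $K_0$ such that, whenever $\kappa\ge K_0$, $K_0\le B\le M$ and $0<\varepsilon\le1/2$,*
$$M^{\frac{(1-\gamma)\kappa}{2\nu}}\le N_{\rm det}(\varepsilon)\le M^{\frac{(1+\gamma)\kappa}{2\nu}}\log\frac1\varepsilon,$$
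$$M^{\frac{(1-\gamma)\kappa}{2\nu+1}}\le N_{\rm ran}(\varepsilon)\le M^{\frac{(1+\gamma)\kappa}{2\nu+1}}\log^2\frac1\varepsilon.$$
*The upper bounds are attained by $\Phi_h$ and $\widetilde\Phi_h$ with constant step sizes. The lower bounds hold for $C^\infty$ fields in dimension $\mathcal O(\kappa\log M)$.*

*Proof of the upper bounds.* Put $T=\kappa\log(8M)$, $\Gamma=3MB$ and $q=\lceil\log_2(1/\varepsilon)\rceil$. Suppose that $\|X_0-X^\star\|\le r\le1$, and take $N\ge(\Gamma T)^2$ steps of size $h=T/N$.

If $\|X_k-X^\star\|\le3Mr$, then Lemma 1 applies to the field $Y\mapsto F(X_k+rY)/(r\Gamma)$ at $Y=0$ with step $\Gamma h$. It gives
$$\|e_k\|\le Cr(\Gamma h)^{\nu+1}. \tag{2}$$
For the randomized scheme, the conditional mean of $e_k$ also has norm at most $Cr(\Gamma h)^{\nu+2}$. By Lemma 2(b), these estimates hold as long as the defect accumulated so far is at most $re^{-T/2}/8$.

For $\Phi_h$, the bounds (2) sum to $Cr(\Gamma T)^{\nu+1}N^{-\nu}$. By induction, the defect never exceeds the threshold if $N\ge C(\Gamma T)^2e^{T/(2\nu)}$.

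For $\widetilde\Phi_h$, stop the process when the threshold is first exceeded. The conditional means sum to at most $Cr(\Gamma T)^{\nu+1}N^{-\nu-1/2}$, and the martingale part has the same bound in $L^2$. By Doob's inequality, the threshold is exceeded with probability at most $1/(3q)$ if $N\ge Cq(\Gamma T)^2e^{T/(2\nu+1)}$.

When the threshold is respected, Lemma 2(b) gives $\|X_N-X^\star\|\le r/2$. Start at the origin and repeat this $q$ times. Since $e^T=(8M)^\kappa$ and $\Gamma\le3M^2$, the stated bounds follow for large $K_0$. ∎

For the lower bounds, we hide the equilibrium in the mean of a periodic function.

**Definition 3.** Let $u\in\mathbb R^m$ be a unit vector. A *signal of strength $\mu$ for $u$* is a $1$-periodic $C^\infty$ function $\xi:\mathbb R\to\mathbb R^m$ such that $\|\xi^{(j)}\|\le1$ for $0\le j\le\nu$ and
$$\Big\|\int_0^\theta(\xi-\mu u)\Big\|\le\frac{\mu}{1000},\qquad0\le\theta\le1.$$

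Fix an integer $K\ge10$ and set
$$\lambda=\frac{1+1/K}{\kappa},\quad v=\frac\lambda K,\quad n=\Big(1-\frac7K\Big)\frac\Theta2,\quad \ell=\frac nK,\quad \eta=\frac{e^{-n}}\mu.$$
We use the following $C^\infty$ functions.

- The step $\sigma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\sigma'>0$ in between.
- The cutoffs $\chi_1,\chi_2:\mathbb R^m\to[0,1]$ are fixed functions of $\|y-u\|^2$. The first is $1$ for $\|y-u\|\le1/4$ and $0$ for $\|y-u\|\ge1/2$. The second is $1$ for $\|y-u\|\le1/8$ and $0$ for $\|y-u\|\ge1/4$.
- The saturation is $\Pi(y)=y/\sqrt{1+3\|y\|^2}$.
- The switch $A$ has period $2n+4\ell=(2K+4)\ell$. It is $0$ on $[0,n+\ell]$ and $1$ on $[n+2\ell,2n+3\ell]$. Rescaled copies of $\sigma$ join these values on the two remaining intervals of length $\ell$.

The variables are $\tau\in\mathbb R$ and $w,y_1,\dots,y_{2K+4}\in\mathbb R^m$. Write
$$R=\sqrt{1+\tau^2},\qquad\theta=v^{-1}\operatorname{arsinh}\tau,\qquad\hat w=w/R,\qquad\hat y_k=y_k/R,$$
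and consider
$$\dot\tau=(1-\chi_2(\hat w))\,vR-\chi_2(\hat w)\,\lambda\tau, \tag{3a}$$
$$\dot w=100\lambda\Big[-w+R\,\sigma\Big(\chi_1(\hat w)+\sum_k\chi_1(\hat y_k)\Big)u\Big], \tag{3b}$$
$$\dot y_k=-y_k+(1-\chi_2(\hat w))\,R\,\big[2A(\theta-k\ell)\Pi(\hat y_k)+\eta\,\xi(\theta)\big]. \tag{3c}$$

Here $\tau$ is a clock, the $y_k$ are amplifiers, and $w$ is a latch. While its switch is off, an amplifier forgets its initial value and retains a residue close to $e^{-n}u$. While its switch is on, the residue grows until it is close to $u$. The latch then stores $u$, reverses the clock, and shuts down the amplifiers.

Each phase lasts about $n$, mirroring the two halves in Lemma 2. The switches are staggered so that no solution waits long for a cycle to begin. The factor $R$ makes the mechanism work at every scale.

**Proposition 1.** *There are $s\in(0,1)$ and $K_0$, depending only on $\nu$ and $K$, with the following property. Let $\kappa,M,B\ge K_0$, and let $\xi$ be a signal for $u$ of strength*
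$$\mu\ge\exp\big(-(1-8/K)\Theta/2\big). \tag{4}$$
*Then (3), written in the state $X=(\tau,w,sy_1,\dots,sy_{2K+4})$, satisfies Assumptions 1 and 2 with $L=1+1/K$ and $X^\star=(0,u,0,\dots,0)$.*

The proof is in Appendix A. Note that $L/\lambda=\kappa$.

*Proof of the lower bounds in Theorem 1.* Let $K=\lceil10/\gamma\rceil$, and consider an algorithm that makes at most $N\ge1$ queries.

Call a state *exposed* if one of its blocks $w,y_k$ is nonzero and makes an angle of at most $30^\circ$ with $u$. Every state within $1/2$ of $X^\star$ is exposed. Near a state that is not exposed, (3) coincides with the field $F^0_\xi$ obtained by setting $\chi_1=\chi_2=0$. This field depends on $u$ only through $\xi$.

Let $u$ be uniform on $\{\pm m^{-1/2}\}^m$, where $m=\lceil3\log(10(2K+5)(N+1))\rceil$. By Hoeffding's inequality, any $N+1$ states chosen independently of $u$ contain an exposed one with probability at most
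$$(N+1)(2K+5)e^{-3m/8}\le1/10. \tag{5}$$

Fix a smooth $\psi\ge0$ with compact support in $(0,1)$ and integral $1$. For vectors $\zeta_j$ of norm at most $1$, define a periodic function by
$$\xi(\theta)=c_\nu J^{-\nu}\sum_{j=0}^{J-1}\zeta_j\,\psi(J\theta-j),\qquad0\le\theta\le1.$$
Choose $c_\nu>0$ so that the derivative bounds in Definition 3 hold. For $\beta\in(0,1]$, this is a signal of strength $\mu=c_\nu\beta J^{-\nu}$ provided that
$$\max_{k\le J}\Big\|\sum_{j<k}(\zeta_j-\beta u)\Big\|+2\le\frac{\beta J}{1000}. \tag{6}$$
Each germ of $F^0_\xi$ depends on at most one $\zeta_j$.

*Deterministic algorithms.* Take $\beta=1$ and $J=3000N$, and run the algorithm on $F^0_0$. By (5), there is a $u$ for which neither the queries nor the output are exposed. Set $\zeta_j=0$ for the at most $N$ indices touched by the queries, and $\zeta_j=u$ otherwise.

Then (6) holds. The algorithm receives the same answers on (3), so it fails. Finally, (4) holds for large $\Theta$ whenever $N\le e^{(1-\gamma)\Theta/(2\nu)}$.

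*Randomized algorithms.* Take $\beta=1/(10\sqrt{mN})$ and $J=\lceil(12000/\beta)^2\rceil$. Given $u$, draw $\zeta_j\in\{\pm m^{-1/2}\}^m$ with mean $\beta u$, independently over all indices and coordinates. By Kolmogorov's maximal inequality, the maximum in (6) is at most $10\sqrt J$ with probability at least $0.99$, and then (6) holds. Also $\mu\ge c(mN)^{-\nu-1/2}$, so (4) holds for large $\Theta$ whenever $N\le e^{(1-\gamma)\Theta/(2\nu+1)}$.

Run the algorithm on $F^0_\xi$, and compare with the experiment in which the $\zeta_j$ are unbiased. Each newly revealed $\zeta_j$ contributes at most $m\beta^2$ to the Kullback–Leibler divergence. The two joint laws of $u$, the random seed and the transcript therefore have divergence at most $Nm\beta^2=1/100$. By Pinsker's inequality, their total variation distance is below $1/10$.

In the unbiased experiment, (5) applies. Hence a query or the output is exposed with probability at most $1/5$ in the biased experiment. The run on (3) agrees with this run until its first exposed state, so it also succeeds with probability at most $1/5$. A correct algorithm would succeed with probability at least $0.99\cdot2/3$, a contradiction. ∎

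The same argument answers a question about robustness. Define the *stability margin* of $F$ as the supremum of those $a$ for which all solutions of $\dot X=F(X)+g(t,X)$ converge to $X^\star$ whenever $g$ is continuous and $\|g(t,X)\|\le aL\|X-X^\star\|$. The classical converse Lyapunov argument [18, Thm. 4.14, Lem. 9.1] certifies a margin $M^{-(1+o(1))\kappa}$. The worst case is the square root of this.

**Corollary 1.** *For every $\gamma\in(0,1)$ and all sufficiently large $\kappa,M,B$, the infimum of the stability margins under Assumptions 1 and 2 lies between $M^{-(1+\gamma)\kappa/2}$ and $M^{-(1-\gamma)\kappa/2}$.*

*Proof.* Let $T=\kappa\log(8M)$ and $a=e^{-T/2}/(16MT)$. Consider a perturbed solution on $[0,T]$ that starts at distance $r$ from $X^\star$. While it stays within $2Mr$ of $X^\star$, its defect is at most $re^{-T/2}/8$. By Lemma 2(b), it never leaves that ball, and its distance is halved at time $T$. Iterating gives convergence.

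Conversely, take $\xi\equiv u$ and $\mu=1$ in (3), and let $g$ cancel the terms containing $\xi$. These terms have size $\mathcal O(e^{-n}R)$ and vanish within distance $1/20$ of $X^\star$. Hence $\|g\|\le Ce^{-n}\|X-X^\star\|$. The perturbed system has the unbounded solution $\tau=\sinh(vt)$, $w=y_k=0$. It remains to take $K$ large. ∎

For $\nu\ge2$, the dimension in Theorem 1 has to grow. The next result is proved in Appendix B.

**Proposition 2.** *Let $\nu\ge2$ and $T=\kappa\log(8M)$. In dimension $d$, accuracy $1/2$ can be reached with $(9B)^d(2T)^{2d^2}$ queries.*

## IV. Gradient-Based Systems

Following [1], we now attach to (1) a cost $f$ and an output $x=G(X)$. The system is *gradient-based* if $F$ and $G$ depend on $f$ only through finitely many evaluations of $f$ and $\nabla f$. The cost is *invex* if all its stationary points are global minimizers.

**Assumption 3** (Subexponential rate). The system is gradient-based and satisfies Assumption 1 with $L=1$. It has a globally asymptotically stable equilibrium with $\|X^\star\|\le1$, and $f\circ G$ is $1$-Lipschitz. Every solution with $\|X(0)-X^\star\|\le2$ satisfies
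$$\|X(t)-X^\star\|\le2M,\qquad f(x(t))-f^\star\le t^{-\delta},\qquad t>0.$$

**Theorem 2.** *Fix $\nu\ge1$, $\delta>0$, $\gamma\in(0,1)$, and sufficiently large constants $M,B$. For all small $\varepsilon$, the least number $N$ of queries with which a deterministic algorithm guarantees $f(x)-f^\star\le\varepsilon$ under Assumption 3 satisfies*
$$\frac{1-\gamma}{2\nu}\,\varepsilon^{-1/\delta}\le\log N\le\frac{1+\gamma}{2\nu}\,\varepsilon^{-1/\delta}.$$
*For randomized algorithms, the same holds with $2\nu+1$ in place of $2\nu$. The lower bounds hold for $C^\infty$ invex costs with bounded gradient, even if the germs of both $F$ and $f$ can be queried.*

*Proof.* Let $c>0$ be small in terms of $\gamma$ and $\delta$.

For the upper bounds, start at the origin and integrate up to $T=((1-c)\varepsilon)^{-1/\delta}$, with defect threshold $c\varepsilon e^{-T/2}/2$. While the threshold is respected, Lemma 2(a) places each iterate within $c\varepsilon$ of a solution covered by Assumption 3. Thus (2) holds with $r=1$. As in Theorem 1, it suffices to take $e^{T/(2\nu)}$ steps, respectively $e^{T/(2\nu+1)}$ steps, times a polynomial in $1/\varepsilon$. The final gap is at most $T^{-\delta}+c\varepsilon=\varepsilon$.

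For the lower bounds, take the systems and signals from the proof of Theorem 1, with $c$ in place of $\gamma$ and time rescaled so that $L=1$. Put $\Delta=\varepsilon/(1-3c)$ and $G(X)=(0,w)$. For $(p,y)\in\mathbb R\times\mathbb R^m$, define
$$f(p,y)=\Delta\,\sigma(4\|y-u\|^2)\Big[1+c\tanh p+\frac c4\operatorname{sech}^2(p)\,\langle\xi(p),\Pi(y)\rangle\Big].$$
The bracket exceeds $1-2c$ and has positive derivative in $p$. So the stationary points are exactly those with $y=u$, where $f=f^\star=0$. The gradient is bounded.

The vector $\nabla_yf(p,0)$ is a known positive multiple of $\xi(p)$. Also $f(0,y)=\Delta\sigma(4\|y-u\|^2)$. The value and gradient at $(0,y)$ therefore tell whether $\|y-u\|<1/2$, and determine $u$ if so. Hence $F$ can be evaluated with $2K+6$ calls to $(f,\nabla f)$, and the system is gradient-based.

For an absolute constant $C_0\ge1$, the function $f\circ G$ is $C_0\Delta$-Lipschitz, and $C_0\Delta\le1$ for small $\varepsilon$. Put $T=\Delta^{-1/\delta}$ and choose $\kappa=T/\log(2C_0M)$. If $\log(2C_0M)\ge\delta$, then solutions with $\|X(0)-X^\star\|\le2$ satisfy
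$$f(x(t))\le\Delta\min\{1,e^{-(t-T)/\kappa}\}\le\Delta(T/t)^\delta=t^{-\delta}.$$
Thus Assumption 3 holds.

Call $(p,y)$ exposed if $y$ is nonzero and within $30^\circ$ of $u$. At any other point we have $f>\varepsilon$, and the germ of $f$ reveals only at most one $\zeta_j$. The lower bound proofs of Theorem 1 therefore apply unchanged. Finally, $\Theta=T\log M/\log(2C_0M)$, and $\Theta/\varepsilon^{-1/\delta}$ is arbitrarily close to $1$ for small $c$ and large $M$. ∎

**Remark 1.** Theorem 2 shows that no bound polynomial in $1/\varepsilon$ follows from the rate, the derivative bounds and global stability alone. It does not exclude such a bound for one fixed system, with constants that depend on that system.

The costs above were chosen to give the exact exponent. An exponential gap also appears on a standard class if, as in [1], the field may depend on time and only the output has to converge.

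**Example 2** (Strongly convex quadratics). Let $m\ge2$, and consider all costs $f(x)=\frac12(x-x^\star)^\top H(x-x^\star)$ on $\mathbb R^m$ with $m^{-2}I\preceq H\preceq I$ and $\|x^\star\|\le1$. Deterministic algorithms need $\Omega(m)$ gradient queries to locate $x^\star$ within a small constant [15]. We construct a system that makes one gradient query per evaluation and needs time $\mathcal O(\log m)$. Below, $C$ depends only on $\nu$.

Let $q(t)=(\cos2\pi jt)_{j=1}^m$ and $\bar q=(1,q)$. Then $\nabla f(q)=W\bar q$ with $W=[-Hx^\star,\ H]$, and
$$Q(t):=\int_0^\infty e^{-t'}\bar q(t-t')\bar q(t-t')^\top dt'\succeq I/6.$$
Multiply the map $[b,H]\mapsto-H^{-1}b$ by a mollified indicator that equals $1$ on the admissible matrices $W$ and is supported within $1/(2m^2)$ of them. This gives a compactly supported smooth map $\Psi$ with $\Psi(W)=x^\star$, whose derivatives up to order $\nu$ are at most $m^C$.

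Using the regressor filter of [19], define
$$\dot S=-S+a\nabla f(q)\bar q^\top,\qquad\dot y_0=-y_0+2^{-k}\Psi(a^{-1}SQ^{-1}),$$
$$\dot y_i=-y_i+2y_{i-1}\quad(1\le i\le k),\qquad x=y_k.$$
Choose $a$, and then $2^{-k}$, inverse polynomial in $m$ and small enough that all derivatives of the field in $(t,X)$ of orders $1,\dots,\nu$ are at most $4$.

The error $S-aWQ$ decays like $e^{-t}$. The quantities $E_i=\sup_te^{t/2}\|y_i(t)-2^{i-k}x^\star\|$ therefore satisfy
$$E_0\le m^C(1+\|X(0)\|),\qquad E_i\le1+\|X(0)\|+4E_{i-1}.$$
Since $k=\mathcal O(\log m)$, we obtain
$$\|x(t)-x^\star\|\le m^C(1+\|X(0)\|)\,e^{-t/2}.$$
The decay rate is independent of the condition number $m^2$. Continuous-time lower bounds such as [20] must therefore rely on more than derivative bounds on the field.

## V. Conclusion and Future Work

We determined, to leading order in the exponent, the cost of turning a smooth stable ODE into an algorithm. In the worst case, $N$ queries recover about $(2\nu/L)\log N$ units of continuous time, or $((2\nu+1)/L)\log N$ with randomization. Constant-step Runge–Kutta schemes attain the deterministic limit. Any theorem that matches continuous-time rates with uniform constants must therefore assume more than stability and smoothness of finite order.

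Three questions remain open. The exponent is asymptotic, and we do not know it for fixed $\kappa$. Our lower bounds do not capture the logarithmic factors in $1/\varepsilon$. Finally, for $\nu\ge2$, the dimension needed for the full lower bound is only known to lie between orders $\sqrt{\Theta/\log\Theta}$ and $\Theta$ when $B$ is fixed.

## Appendix

### A. Proof of Proposition 1

Here $C\ge1$ denotes constants that depend only on $\nu$ and $K$. By (4), $\eta\le e^{-\Theta/(2K)}$. Also $v\ell\ge(\log M)/(7K^2)$. For large $K_0$ we therefore have
$$\lambda\le1/100,\qquad\eta\le v^\nu,\qquad v\ell\ge1.$$
In particular, $v\le10^{-3}$, $\ell\ge K/\lambda\ge1000$ and $vn=\lambda\ell$.

*1) Regularity.* Put $\phi=\operatorname{arsinh}\tau$, so that $R=\cosh\phi$ and $\tau=R\tanh\phi$. Apart from the linear terms in $w$ and $y_k$, each right-hand side in (3) has the form $R\,\Psi(\phi,\hat w,\hat y)$. With $\mathcal E=\hat w\cdot\partial_{\hat w}+\sum_k\hat y_k\cdot\partial_{\hat y_k}$, we have
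$$\partial_\tau=R^{-1}(\partial_\phi-\tanh\phi\;\mathcal E),\qquad\partial_w=R^{-1}\partial_{\hat w},\qquad\partial_y=R^{-1}\partial_{\hat y}.$$
A derivative of $R\Psi$ of order $j\ge1$ is thus $R^{1-j}$ times a combination, with bounded coefficients, of at most $j$ of the operators $\partial_\phi,\mathcal E,\partial_{\hat w},\partial_{\hat y}$ applied to $\Psi$.

For $j\le\nu$ these expressions are bounded independently of $m$. Indeed, the cutoffs have compact support, $\|D^i\Pi(y)\|\le C(1+\|y\|)^{-i}$, $v\ell\ge1$ and $\eta\le v^\nu$. So the derivatives of orders $1,\dots,\nu$ are at most $C\lambda$ in (3a) and (3b), and at most $C$ in (3c).

The Jacobian of (3c) with respect to $y$ is block diagonal, with blocks $-I+2(1-\chi_2)A\,D\Pi(\hat y_k)$. The matrix $D\Pi$ is symmetric with spectrum in $(0,1]$, so these blocks have norm at most $1$. In the state $X$ this gives
$$\|DF\|\le1+Cs+C\lambda/s,\qquad\|D^jF\|\le Cs^{-\nu}\quad(2\le j\le\nu).$$
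Take $s=1/(2CK)$, and enlarge $K_0$ so that $\lambda\le s^2$ and $B\ge Cs^{-\nu}$. Then Assumption 1 holds.

*2) The latch.* Fix a solution and let $\omega=\dot R/R$. By (3a), $-\lambda\le\omega\le v$, and $|\omega|\le v$ when $\chi_2(\hat w)=0$. From (3b) and (3c),
$$\|\hat w(t)\|\le e^{-99\lambda t}\|\hat w(0)\|+2,\qquad\|\hat y_k(t)\|\le e^{-99\lambda t}\|\hat y_k(0)\|+2.$$
Define
$$r_0=\max\{R(0),\|w(0)\|,\max_k\|y_k(0)\|\},\qquad t_0=\frac1{2\lambda}\log\frac{r_0}{R(0)}.$$
For $t\ge t_0$, the vectors $\hat w$ and $\hat y_k$ have norm at most $3$.

Whenever $\hat w$ or some $\hat y_k$ is within $1/4$ of $u$, the step $\sigma$ in (3b) equals $1$, and
$$\frac d{dt}\|\hat w-u\|\le-99\lambda\|\hat w-u\|+\lambda. \tag{7}$$
Call the solution *locked* when $\|\hat w-u\|\le1/8$. By (7), a locked solution stays locked, and a solution with $\|\hat w-u\|\le1/4$ locks within time $1/\lambda$. A solution also locks if, after $t_0$, some $\hat y_k$ stays within $1/4$ of $u$ for time $1/\lambda$.

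*3) Every solution is locked at time $t_0+2n+5\ell$.* Suppose not. Then $\|\hat w-u\|>1/4$ on $[t_0,t_0+2n+4\ell]$. On this interval $\chi_2(\hat w)=0$ and $\dot\theta=1$.

At some time in $[t_0,t_0+\ell]$, one of the numbers $\theta-k\ell$ is a multiple of the period of $A$. For this step, measure time from that moment and write $\hat y=\hat y_k$. On $[0,2n+3\ell]$,
$$\dot{\hat y}=a(t)\hat y+\eta\xi(\theta),\qquad a(t)=\frac{2A(t)}{\sqrt{1+3\|\hat y\|^2}}-1-\omega,\qquad|a|\le2.$$

Let $W(\theta)=\int_0^\theta(\xi-\mu u)$ and $\Xi(\theta)=W(\theta)-\theta W(1)$. The function $\Xi$ is periodic, with $\|\Xi\|\le\mu/500$. Hence $z=\hat y-\eta\Xi(\theta)$ satisfies
$$\dot z=az+e^{-n}(u+b(t)),\qquad\|b\|\le1/200.$$
Let $I$ be the scalar solution of $\dot I=aI+e^{-n}$ with $I(0)=0$. Then $I(t)\ge e^{-n}/4$ for $t\ge1$. Variation of constants gives
$$\|z(t)-I(t)u\|\le4e^{\int_0^ta}+I(t)/200.$$

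On $[0,n+\ell]$ we have $a\le-1+v$. Keeping only the input received during $[n+\ell-1,n+\ell]$ shows that, for $t\ge n+\ell$,
$$I(t)\ge e^{-n+(1-v)(n+\ell-1)}e^{\int_0^ta}\ge e^{10}e^{\int_0^ta}.$$
Together with $\eta\|\Xi\|\le e^{-n}/500$, these bounds give
$$\|\hat y(t)-I(t)u\|\le I(t)/50,\qquad n+\ell\le t\le2n+3\ell. \tag{8}$$

On $[n+2\ell,2n+3\ell]$ we have $A=1$. Substituting (8) into the formula for $a$ yields
$$\frac{\dot I}{I}\ \begin{cases}\ge(1-v)(1-4I^2),&I\le1/4,\\ \ge1/20,&1/4\le I\le0.9,\\ \le-1/20,&I\ge1.1.\end{cases}$$
At the start of this interval, $e^{-n}/4\le I\le3.1$. So $I$ enters $[0.9,1.1]$ within time
$$\frac{n+1}{1-v}+26\le n+\frac\ell2$$
and remains there. By (8), $\|\hat y-u\|<1/4$ during the last $\ell/2\ge1/\lambda$ units of the interval. The solution therefore locks, a contradiction.

*4) The exponential estimate.* Let $T_1=2n+5\ell$. If $\|X(0)-X^\star\|\le1/20$, the solution is locked from the start, and we put $t_1=0$ and $Q=\|X(0)-X^\star\|/s$. Otherwise $r_0\le C\|X(0)-X^\star\|$, and we put $t_1=t_0+T_1$ and $Q=r_0e^{(v+\lambda)T_1}$.

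We have $R(t)\le R(0)e^{vt}$ and $v\le\lambda$, while $\dot\tau=-\lambda\tau$ after $t_1$. In both cases it follows that
$$R(t)\le Qe^{-\lambda t}\quad(t<t_1),\qquad|\tau(t)|\le Qe^{-\lambda t}\quad(t\ge0).$$
After $t_1$, we have $\dot y_k=-y_k$ and $\dot w=100\lambda(Ru-w)$, with $R-1\le|\tau|$. Hence, for all $t\ge0$,
$$\|\dot y_k+y_k\|\le2Qe^{-\lambda t},\qquad\|\dot w+100\lambda(w-u)\|\le100\lambda Qe^{-\lambda t}.$$
The initial values of $\|y_k\|$ and $\|w-u\|$ are at most $2Q$. Variation of constants gives
$$\|X(t)-X^\star\|\le CQe^{-\lambda t}\le Ce^{(v+\lambda)T_1}e^{-\lambda t}\|X(0)-X^\star\|.$$
Finally,
$$(v+\lambda)T_1=\Big(1+\frac1K\Big)^2\Big(1+\frac5{2K}\Big)\Big(1-\frac7K\Big)\log M\le\Big(1-\frac2K\Big)\log M.$$
The prefactor is thus at most $M$ once $M^{2/K}\ge C$, which proves Assumption 2. ∎

### B. Proof of Proposition 2

Fix $X$. In a complex Schur basis, write $DF(X)=\Lambda+V$, with $\Lambda$ diagonal, $V$ strictly triangular and $\|V\|\le2$.

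Solve each component of $\dot z=\Lambda z+g$ forward from the value zero at time $0$ if its eigenvalue has nonpositive real part, and backward from the value zero at time $T$ otherwise. This defines an operator $\mathcal G$ on continuous functions on $[0,T]$, with norm at most $T$. Since $\mathcal GV$ is nilpotent, the real part of $\sum_{j<d}(\mathcal GV)^j\mathcal G$ is a right inverse $\mathcal H$ of $d/dt-DF(X)$. Its norm is at most $\Gamma:=(2T)^d$.

Suppose that $\|F(X)\|\le1/(4B\Gamma^2)$, and let $\rho=1/(2B\Gamma)$. The map
$$z\mapsto\mathcal H\big(F(X+z)-DF(X)z\big)$$
sends the ball of radius $\rho$ in the supremum norm to itself and is a $1/2$-contraction. Its fixed point gives a solution of (1) that stays within $\rho$ of $X$ on $[0,T]$. Assumption 2 then gives
$$\|X-X^\star\|-\rho\le\tfrac18\big(\|X-X^\star\|+\rho\big),$$
so $\|X-X^\star\|\le9\rho/7\le1/2$.

The unit ball has a $1/(4B\Gamma^2)$-net with at most $(9B\Gamma^2)^d$ points. The net point nearest to $X^\star$ meets the bound on $\|F\|$ assumed above. It therefore suffices to query the net and return a point where $\|F\|$ is smallest. ∎
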